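# The Smallest Motif That Detects Strong Ties in Planted Communities of Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotabi, Kamath, Kleinberg and Sharma found that squares can reveal strong ties that triangles miss. We determine how large a motif has to be. We use their planted model with any fixed number of overlapping partitions. We assume that the community size and edge probabilities are fixed powers of $n$, that communities are denser than the background, and that strong ties are a minority. No tie labels are observed.

The three exponents define an interval $W$. Let $k^*$ be the least $v$ for which $W$ contains a fraction $e/v$ with $e\le v(v+3)/2$. One signed count of a motif on $k^*+2$ nodes separates strong ties from weak ties with vanishing error. For almost every choice of exponents, smaller motifs are useless: their exact counts at an edge have the same joint law for strong and weak ties, up to vanishing total variation distance. Hence every classifier built on those counts fails, whatever its form or running time. If $W$ is empty, this failure extends to motifs of every fixed size.

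## 1 Introduction

A standard way to judge the strength of a social tie is to count small subgraphs around it and pass the counts to a classifier. The traditional subgraph is the triangle. Rotabi et al. [10] obtained much better predictions on Twitter after adding squares and pentagons, and gained nothing from cliques. They proposed a trade-off between how often a motif occurs and how much an occurrence means, with the square as a possible "sweet spot".

Their analysis compares the expected numbers of triangles and squares in a planted model. It leaves the general question open: which motif size does a given network require? It also does not exclude a clever classifier that makes the small motifs suffice. We settle both points for planted models with generic polynomial parameters in which strong ties are a minority.

**The smallest useful motif.** Let communities have size $c$, and let the edge probability be $p$ inside communities and $r\ll p$ elsewhere. Consider a motif that adds $v$ nodes and $e$ edges to a tie. A strong tie has about $c^vp^e$ copies of it inside its community. The background supplies about $n^vr^e$ copies. With $\rho=e/v$, the signal is present and exceeds the square root of the background when

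$$cp^{\rho}\gg1\qquad\text{and}\qquad (cp^{\rho})^2\gg nr^{\rho}.$$

These conditions define an interval $W$ of ratios $\rho>1$. We prove that the smallest useful motif corresponds to the simplest fraction in $W$ that a graph can realize.

| Fraction | 2/1 | 3/2 | 5/2 | 4/3 | 5/3 |
|---|---|---|---|---|---|
| Motif, with the tie | triangle | square | 4-clique | pentagon | five nodes, six edges |

The model of [10] has $p\approx c^{-1/2}$ and $nr\approx c$. For polynomial $c\ll\sqrt n$, these relations give $W=(1,2)$, whose simplest fraction is $3/2$. This explains the square. For other parameters the required size takes every possible value.

**Arbitrary classifiers.** Our main contribution is the lower bound. Moment calculations alone cannot give it, because a classifier may take logarithms, cancel one count against another, or read the last digits of the counts. We show that the entire vector of exact counts carries vanishing information about the tie. No complexity assumption is used.

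Section 2 reviews earlier work and Section 3 defines the task. Section 4 states and proves the theorem, apart from one analytic lemma proved in the Appendix.

## 2 Related Work

The closest results concern block models with one partition into many communities. Chin, Mossel, Sohn and Wein [6] proposed a threshold for efficient recovery when there are more than $\sqrt n$ communities. Carpentier, Giraud and Verzelen [3, 4] proved, up to logarithmic factors, that low-degree polynomials fail in mean square below it and that signed motif counts succeed above it.

The two inequalities defining $W$, the balance condition on motifs, and amplification by splitting the nodes all appear in [4]. Our upper bound follows that work, with motifs of optimal size taken from Ruciński and Vince [11]. The lower bound in [3] does not separate motif sizes above the threshold, and it does not cover arbitrary functions of the counts. Choosing a pattern by rational approximation of an exponent goes back at least to Bhaskara et al. [2]. Avoiding borderline subgraphs through irrational exponents is familiar from Shelah and Spencer [14].

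Hsieh et al. [8] ask when low-degree bounds rule out all tests based on given polynomials. For noisy Gaussian matrices they prove this for one subgraph count. Chen and Li [5] obtain related implications for subgraphs planted in a random graph of constant average degree. We treat all counts jointly and add no noise. Both of our hypotheses contain communities, so neither is a product measure.

Our analytic argument borrows from local limit theorems. Decoupling followed by a Taylor expansion comes from Berkowitz [1] and Sah and Sawhney [12]; see [7] for sparse clique counts. Sah, Sawhney and Zhu [13] prove a joint local limit theorem for dense Erdős–Rényi graphs. We use their description of signed counts as points of a skew lattice. Our argument allows latent structure and needs only second moments of the counts.

## 3 Methods

### 3.1 Prediction Task

We are given a graph on $n$ nodes and an edge $xy$, and must decide whether the edge is a strong tie. As in the theoretical part of [10], no other tie is labeled. The *error* of a classifier is the probability that it calls a strong tie weak plus the probability that it calls a weak tie strong. Guessing has error $1$.

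### 3.2 Prediction Algorithms

Call $x$ and $y$ the *roots* and all other nodes *free*. A *motif* $H$ is a set of edges not containing $xy$, taken up to renaming of free nodes. It need not be connected. It has $e(H)$ edges and covers $v(H)$ free nodes. A *copy* of $H$ is an edge set of this shape in the complete graph.

Let $A_f$ indicate that the pair $f$ is an edge, and let $\bar r$ be the overall edge probability. The *count* and *signed count* of $H$ are

$$N_H=\sum_J\prod_{f\in J}A_f,\qquad Z_H=\sum_J\prod_{f\in J}(A_f-\bar r),$$

where $J$ runs over the copies of $H$.

The *$k$-census* of $xy$ is the vector of all $N_H$ with $v(H)\le k$, that is, of all motifs on at most $k+2$ nodes. It determines their signed and induced counts. We allow any classifier that is a function of the $k$-census. The least possible error is $1$ minus the total variation distance between the laws of the census for strong and weak ties.

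## 4 Theoretical Modeling

### 4.1 Graph Models

Fix $m\ge1$. Each node has an independent uniform label in $\mathbb Z_q^m$, which lists its communities in $m$ partitions. Given the labels, each pair $f$ is independently an edge with probability $P_f$.

- If the ends of $f$ share $j\ge1$ communities, then $P_f=1-(1-p)^j$ and the edge is *strong*.
- Otherwise $P_f=r$ and the edge is *weak*.

The cases $m=1,2$ are the single and double planted models of [10]. Throughout, we assume

$$q=\Theta(n^{1-\gamma}),\qquad p=\Theta(n^{-\alpha}),\qquad r=\Theta(n^{-\beta}),$$

$$0<\gamma<1,\qquad 0<\alpha<\beta<1,\qquad \gamma-\alpha<1-\beta. \tag{1}$$

Communities have size about $c=n^\gamma$. The last inequality says that strong ties are a minority. It gives $\bar r=r+O(p/q)\sim r$.

The exponents are *generic* if $1,\alpha,\beta,\gamma$ are linearly independent over $\mathbb Q$. Almost every triple is generic. Implied constants may depend on the model parameters and on $k$.

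### 4.2 Theoretical Analysis

For $u$ nodes and $s$ edges, define the signal and background exponents

$$X(u,s)=\gamma u-\alpha s,\qquad B(u,s)=u-\beta s.$$

Set

$$W=\{\rho>1:\ X(1,\rho)>0,\ \ 2X(1,\rho)>B(1,\rho)\},$$

$$k^*=\min\{v\ge1:\ e/v\in W\text{ for some integer }e\le v(v+3)/2\}.$$

The set $W$ is an open interval, and $k^*=\infty$ exactly when it is empty.

**Theorem 1.** *Assume (1), and fix $m\ge1$.*

*(a) If $k^*<\infty$, there is a motif $H$ with $v(H)=k^*$ such that thresholding $Z_H$ has error $n^{-\Omega(1)}$. A majority vote of this test over a constant number of disjoint node sets labels every edge correctly with probability $1-o(1)$.*

*(b) If the exponents are generic and $1\le k<k^*$ is fixed, the $k$-censuses of a strong tie and a weak tie are at total variation distance $n^{-\Omega(1)}$. Every classifier using the $k$-census therefore has error at least $1-n^{-\Omega(1)}$.*

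**Corollary 2.** *For generic exponents satisfying (1), the following hold.*

1. *Motifs of some fixed size succeed if $\alpha<\beta\gamma$ or $2(\gamma-\alpha)>1-\beta$. Otherwise every fixed size fails.*
2. *Near any point with $\gamma<1/2$, $\beta=1-\gamma$ and $\alpha=\gamma/2$, the signed square count succeeds. On the side $\alpha>\gamma/2$, every classifier using three-node motifs fails.*
3. *Every integer $v\ge2$ is the value of $k^*$ on an open set of exponents.*
4. *Fix $\gamma<1/2$ and put $\alpha=\beta\gamma-\varepsilon$. For almost every $\beta$, we have $k^*=\varepsilon^{-1/2+o(1)}$ as $\varepsilon\downarrow0$.*

*Proof.* For item 1, $W$ is the part of $(1,\gamma/\alpha)$ where the affine function $2X(1,\rho)-B(1,\rho)$ is positive. The two conditions express positivity at the two endpoints, and each implies $\gamma>\alpha$.

For item 2, this function equals $(1-2\gamma)(\rho-1)$ at the given point, so $W=(1,2)$ there. Nearby, $3/2\in W$, and $2\notin W$ if $\alpha>\gamma/2$. The proof of Theorem 1(a) applies to any admissible fraction in $W$, and for $3/2$ it uses the square.

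For item 3, take $\gamma<1/3$, $1+\frac1v<\frac\gamma\alpha<1+\frac1{v-1}$ and $\gamma-\alpha<1-\beta<2(\gamma-\alpha)$. Then $W=(1,\gamma/\alpha)$.

For item 4, the endpoints of $W$ lie at distance $\Theta(\varepsilon)$ on either side of $1/\beta$. For almost every $\beta$ we have $|1/\beta-e/v|\ge v^{-2-o(1)}$, which gives the lower bound. The continued fraction convergents satisfy $|1/\beta-e_j/v_j|<v_j^{-2}$ and $v_{j+1}=v_j^{1+o(1)}$, which gives the upper bound. ∎

The boundary in item 1 is the one identified in [3, 4, 6]. Here it holds unconditionally for all classifiers on a bounded census.

#### 4.2.1 Second Moments

The *rank* $\operatorname{rk}S$ of an edge set $S$ is the size of a spanning forest after $x$ and $y$ are merged into one node. Bridges and components of $S$ also refer to this merged multigraph. A component of rank $t$ has at most $\binom t2+2t$ edges. Summing over components gives

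$$|S|\le t(t+3)/2\qquad\text{when }\operatorname{rk}S=t. \tag{2}$$

Put $D=X-B$, so that $D(u,s)=(\beta-\alpha)s-(1-\gamma)u$. By (1), $D(1,1)<0$. Hence

$$D(u,s)\ge0\text{ and }u\ge1\quad\Longrightarrow\quad s>u. \tag{3}$$

Write $X(S)$ for $X(\operatorname{rk}S,|S|)$, and likewise for $B$ and $D$. For edge sets $S\subseteq U$, define

$$\operatorname{val}(U,S)=B(v(U),e(U))+D(S)=v(U)-(1-\gamma)\operatorname{rk}S-\alpha|S|-\beta|U\setminus S|.$$

This exponent measures the copies of $U$ in which the edges of $S$ come from communities.

Fix two choices, possibly equal, for the labels of the roots. Build graphs $G^0,G^1$ from them using the same free labels and the same uniform random variable for each pair. For a copy $J$, write $Y^i_J=\prod_{f\in J}(A_f(G^i)-\bar r)$.

Let $I_f$ indicate that the ends of $f$ share a community under at least one of the two choices. Averaging over the free leaves of a spanning forest, one at a time, gives

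$$\mathbb E\prod_{f\in S}(I_f+1/q)=O(q^{-\operatorname{rk}S}). \tag{4}$$

For copies $J_1,J_2$ of $H$ with union $U$, call $S\subseteq U$ *admissible* if it has no bridge and contains every edge that lies in only one copy.

**Lemma 3.** *The expectation $\mathbb E[Y^i_{J_1}Y^j_{J_2}]$ is a sum of terms indexed by admissible $S$. The terms with a given isomorphism type of $(J_1,J_2,S)$ have total absolute value $O(n^{\operatorname{val}(U,S)})$.*

*Proof.* Consider the product of the one or two factors belonging to a pair $f\in U$. Write its conditional expectation given the labels as $\phi_f+\psi_f$, where $\phi_f$ is its mean.

With one factor, $\phi_f=0$. With two factors,

$$\phi_f=\bar r(1-\bar r)+O(p/q)=O(r), \tag{5}$$

since the graphs disagree at $f$ with probability $O(p/q)$. The conditional expectation is always $O(p)$, and it is constant on $\{I_f=0\}$. Hence $|\psi_f|=O(p)(I_f+1/q)$. By symmetry, $\psi_f$ averages to zero over the label of any free end of $f$.

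Conditional independence gives

$$\mathbb E[Y^i_{J_1}Y^j_{J_2}]=\sum_{S\subseteq U}\ \prod_{f\in U\setminus S}\phi_f\cdot\mathbb E\prod_{f\in S}\psi_f. \tag{6}$$

A term vanishes if $S$ omits an edge that lies in only one copy.

Suppose $f$ is a bridge of $S$. One side of it contains no root. Add a common uniform element of $\mathbb Z_q^m$ to all labels on that side. This preserves the law of the labels and the other factors, and it averages $\psi_f$ to zero.

By (4), each remaining term is $O(r^{|U\setminus S|}p^{|S|}q^{-\operatorname{rk}S})$. Each isomorphism type has $O(n^{v(U)})$ placements. ∎

With the root labels fixed, copies sharing no free node are independent, and all copies have the same mean. Therefore

$$\operatorname{Var}Z_H(G^i)\le\sum_{J_1,J_2\text{ sharing a free node}}\mathbb E[Y^i_{J_1}Y^i_{J_2}]. \tag{7}$$

Given $(J_1,J_2,S)$, let $C$ consist of the roots and the shared free nodes. Call the pair *anchored* if each copy connects all of its nodes to $C$.

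Each copy has the same number $u$ of nodes outside $C$. Order the copies so that $J_1$ has $s$ edges with an end outside $C$ and $J_2$ has at least $s$. Put $S_1=S\cap J_1$, and let $S_0$ be the part of $S_1$ inside $C$.

**Lemma 4.** *For an anchored pair and an admissible $S$,*

$$|S_1|=|S_0|+s,\qquad \operatorname{rk}S_1\ge\operatorname{rk}S_0+u,\qquad \operatorname{val}(U,S)\le\operatorname{val}(J_1,S_1)+X(u,s).$$

*Moreover, $s>u$ unless $u=s=0$.*

*Proof.* The edges of either copy with an end outside $C$ all lie in $S$. They connect $u$ new nodes to $C$, so adding them raises the rank by at least $u$. This proves the first two claims.

Passing from $(J_1,S_1)$ to $(U,S)$ adds $u$ nodes, at least $u$ to the rank, and at least $s$ edges of $S$. Any further edges lower the value. This proves the third claim.

Finally, suppose $u\ge1$. Contract to a single point all nodes other than the $u$ nodes of $J_1$ outside $C$. The $s$ edges then form a connected bridgeless multigraph on $u+1$ nodes, so $s>u$. ∎

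#### 4.2.2 Motifs of the Critical Size

**Lemma 5.** *Let $v<e\le v(v+3)/2$ and $\rho=e/v$. There is a motif $H$ with $v$ free nodes and $e$ edges that is connected as a graph on all $v+2$ nodes and satisfies $|S|\le\rho\operatorname{rk}S$ for all $S\subseteq H$.*

*Proof.* The inequality implies that $H$ has rank $v$, even after one edge is removed, because $(e-1)/\rho>v-1$.

Ruciński and Vince [11] proved that for $1\le v\le e\le\binom{v+1}2$ there is a graph with $v+1$ nodes and $e$ edges in which any $t+1$ nodes span at most $te/v$ edges. Call one of its nodes $x$, and move one edge at $x$ to a new node $y$. That edge was not a bridge, so the result is connected.

Now let $e=\binom{v+1}2+j$ with $1\le j\le v$. Take the complete graph on $x$ and the free nodes, and join $y$ to $j$ free nodes. A component of rank $t$ has at most $t(t+1)/2+\min(j,t)$ edges. For $t=v$ this equals $\rho t$. For $1\le t<v$ it is at most $\rho t$, because

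$$\min(j,t)-tj/v\le t(v-t)/v\le t(v-t)/2.\qquad∎$$

*Proof of Theorem 1(a).* Take $\rho=e/v\in W$ with $e\le v(v+3)/2$, and let $H$ be given by Lemma 5. Write $X_1=X(1,\rho)$ and $B_1=B(1,\rho)$. Fix the root labels. Each of the $\Theta(n^v)$ copies $J$ has mean $\mathbb E\prod_{f\in J}(P_f-\bar r)$.

**The roots share a community.** With probability at least $q^{-v}$, every edge of $J$ lies inside a community. The product is then at least $(p/2)^e$. If some edge lies in no community, its factor is $O(p/q)$, and the other edges still have rank $v$. By (4), these cases contribute $O(p^eq^{-v-1})$. Hence $\mathbb EZ_H=\Omega(n^{vX_1})$.

**The roots share no community.** With $x$ and $y$ kept distinct, $J$ has a spanning tree with $v+1$ edges. For random root labels, the proof of (4) gives $\mathbb E\prod_{f\in J}|P_f-\bar r|=O(p^eq^{-v-1})$. The roots share no community with probability $1-o(1)$, and all such labelings are equivalent. Hence $|\mathbb EZ_H|=O(n^{vX_1}/q)$.

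**The variance.** Every pair in (7) is anchored and has $u<v$. At most $\rho(v-u)$ edges of $J_1$ lie inside $C$, so $s\ge\rho u$. Put $b=v-\operatorname{rk}S_1$, so that $0\le b\le v-u$. Lemmas 4 and 5 give

$$\operatorname{val}(U,S)\le vB_1+(v-b)(X_1-B_1)+uX_1=(v+u)X_1+b(B_1-X_1).$$

This is less than $2vX_1$, because $X_1>0$ and $B_1-X_1<X_1$. Thus $\operatorname{Var}Z_H\le n^{2vX_1-\Omega(1)}$. By Chebyshev's inequality, a threshold at a small constant times $n^{vX_1}$ errs with probability $O(n^{-\delta})$ for some $\delta>0$.

Finally, split the free nodes into $L$ nearly equal sets and run the test within each. Given the root labels, these tests are independent. The majority errs with probability $O(n^{-\delta L/2})$. Take a constant $L>6/\delta$ and a union bound over all pairs. ∎

#### 4.2.3 Motifs Below the Critical Size

From now on the exponents are generic, $1\le k<k^*$, and $\ell=k(k+3)/2$.

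A nonempty motif is *prime* if its free nodes induce a connected graph. A *box* for $H$ is a family of disjoint sets $V_w$ of free nodes, one for each free node $w$ of $H$. A copy is *aligned* with the box if it places each $w$ in $V_w$. The *$\eta$-skeleton* of a model is the random graph in which each $P_f$ is replaced by $n^{-\eta}P_f(1-P_f)$. Let $M=\lceil\log^2n\rceil$.

**Lemma 6.** *Let $G^0,G^1$ be coupled random graphs, each with independent edges given some latent variable. Fix $\delta>0$. Suppose that each prime $H$ with $v(H)\le k$ is of one of two kinds. Either it is absent, meaning $\Pr(N_H(G^i)>0)=O(n^{-\delta})$ for $i=0,1$, or it has a scale $\lambda_H\ge n^\delta$ such that, for $i=0,1$:*

- *(C1) $\operatorname{Var}Z_H(G^i)=O(\lambda_H^2)$.*
- *(C2) $\mathbb E|Z_H(G^0)-Z_H(G^1)|=O(n^{-\delta}\lambda_H)$.*
- *(C3) For every small enough fixed $\eta>0$, with probability $1-n^{-\Omega(1)}$, the $\eta$-skeleton of $G^i$ has $M$ disjoint boxes that each contain at least $\lambda_H^2n^{-2\ell\eta}$ aligned copies of $H$.*

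*Then the $k$-censuses of $G^0$ and $G^1$ are at total variation distance $n^{-\Omega(1)}$.*

The proof is in the Appendix. We will apply the lemma with

$$\lambda_H^2=n^{g(H)},\qquad g(H)=\max_{S\subseteq H}\operatorname{val}(H,S).$$

This scale can exceed the background count, because a motif may contain dense pieces that occur mainly inside communities. We first record what $k<k^*$ implies.

**Lemma 7.** *(a) If $\operatorname{rk}S\le k$, $|S|>\operatorname{rk}S$ and $X(S)>0$, then $2X(S)\le B(S)$.*

*(b) Suppose $s/u\in W$ for integers $s$ and $1\le u\le k$. Then $X(S)\ge0$ whenever $\operatorname{rk}S\le k-u$. Also, (a) then holds when $|S|=\operatorname{rk}S$.*

*Proof.* Part (a) follows from (2) and the definition of $k^*$.

For (b), let $v$ be the largest multiple of $u$ that is at most $k$, so $v>k-u$. Since $v<k^*$, we must have $s/u>(v+3)/2\ge2$. If $\operatorname{rk}S\le k-u$, then (2) gives $|S|\le(s/u)\operatorname{rk}S$. Hence $X(S)\ge0$.

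Next, $2\notin W$ because $k^*>1$, and $X(1,2)>0$ because $2<s/u$. So the affine function $2X(1,\rho)-B(1,\rho)$ is nonpositive at $2$ and positive at $s/u>2$. It is therefore negative at $1$, which proves the last claim. ∎

**Lemma 8.** *If $v(H)\le k$, then $\operatorname{val}(U,S)\le g(H)$ for every anchored pair of copies and every admissible $S$. Equality forces $J_1=J_2$.*

*Proof.* By Lemma 4 it suffices to bound $\operatorname{val}(J_1,S_1)+X(u,s)$. There are three cases.

**$X(u,s)\le0$.** The bound is immediate.

**$X(u,s)>0$ and $s/u\notin W$.** Since $s>u$, we have $2X(u,s)\le B(u,s)$. Lemma 4 gives $D(S_1)\le D(S_0)+D(u,s)$. The quantity is thus at most

$$\operatorname{val}(J_1,S_0)+2X(u,s)-B(u,s)\le g(H).$$

**$X(u,s)>0$ and $s/u\in W$.** We have $\operatorname{rk}S_0\le k-u$, so $X(S_0)\ge0$ by Lemma 7(b). Hence $X(S_1)\ge X(u,s)>0$, and Lemma 7 gives $2X(S_1)\le B(S_1)$. The quantity is thus at most

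$$\operatorname{val}(J_1,\emptyset)+2X(S_1)-B(S_1)\le g(H).$$

If equality holds, genericity lets us compare the coefficients of $\alpha$ and $\beta$. Their sum gives $|U|=e(H)$, so $J_1=J_2$. ∎

Call $H$ *present* if $g(F)>0$ for every nonempty $F\subseteq H$. Let $S^*$ maximize $\operatorname{val}(H,S)$. Call its components *blocks*, counting each uncovered node as a block.

For a set $A$ of free nodes of $H$, let $b(A)$ be the number of blocks meeting $A$. Let $e_1(A)$ and $e_2(A)$ count the edges of $S^*$ and of $H\setminus S^*$ inside $A\cup\{x,y\}$. Put

$$h(A)=\gamma|A|+(1-\gamma)b(A)-\alpha e_1(A)-\beta e_2(A).$$

**Lemma 9.** *If $H$ is present and $v(H)\le k$, then no edge of $S^*$ touches a root, and $h(A)>0$ for every nonempty $A$.*

*Proof.* Let $S_K$ be the edges of $S^*$ in a block $K$. Since $D$ is additive over components, maximality gives $D(S_K)\ge D(S')$ for all $S'\subseteq S_K$. In particular $D(S_K)\ge0$.

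If $X(S_K)>0$, then $2X(S_K)>B(S_K)$, contradicting (3) and Lemma 7(a). So

$$X(S_K)\le0\quad\text{for every block }K. \tag{8}$$

If the root block had an edge, then $g(S_K)=X(S_K)\le0$ for that block. This contradicts presence and proves the first claim.

Suppose $A$ is a union of blocks, and let $F$ be the edges of $H$ inside $A\cup\{x,y\}$. By additivity, $S^*\cap F$ is a maximizer for $F$. So $h(A)$ equals $g(F)$ plus the number of nodes of $A$ not covered by $F$, where $g(\emptyset)=0$. This is positive.

It remains to show that completing a block $K$ that is partly inside $A$ cannot increase $h$. Let $S'$ be the part of $S_K$ inside $A$. Put $u=|K\setminus A|$ and $s=|S_K\setminus S'|$. Completing $K$ adds at most $X(u,s)$ to $h$.

We have $\operatorname{rk}S'\le\operatorname{rk}S_K-u\le k-u$. Together with $D(S_K)\ge D(S')$, this gives $D(u,s)\ge0$. If $X(u,s)>0$, then $s/u\in W$ by (3). Lemma 7(b) then yields $X(S_K)\ge X(S')+X(u,s)>0$, contradicting (8). ∎

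*Proof of Theorem 1(b).* Give $x$ the label $(0,\dots,0)$. Give $y$ the label $(1,\dots,1)$ in $G^0$ and $(0,1,\dots,1)$ in $G^1$. By symmetry, the census in $G^0$ has the law for a weak tie. The census in $G^1$ is within $O(1/q)$ of the law for a strong tie, since the ends of a strong tie share two communities with probability $O(1/q)$.

Let $H$ be prime with $v(H)\le k$. By genericity, $g(F)\ne0$ for nonempty $F$. If $H$ is not present, some $F\subseteq H$ has $g(F)<0$. Expanding $P_f\le r+mpI_f$ and using (4) gives $\mathbb EN_F=O(n^{g(F)})$, so $H$ is absent.

For present $H$ we check the three conditions with $\lambda_H^2=n^{g(H)}$.

**(C1).** Two copies of a prime motif that share a free node are anchored. Apply (7) with Lemmas 3 and 8.

**(C2).** If $H$ has no edge at $y$, the two signed counts are equal. Otherwise all pairs of copies are anchored. Expand

$$\mathbb E\big(Z_H(G^0)-Z_H(G^1)\big)^2=\sum_{J_1,J_2}\sum_{i,j}(-1)^{i+j}\,\mathbb E[Y^i_{J_1}Y^j_{J_2}]$$

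using (6). The types with $\operatorname{val}(U,S)<g(H)$ contribute at most $n^{g(H)-\Omega(1)}$.

In the remaining types, $J_1=J_2$ and $S$ is a maximizer, by Lemma 8. By Lemma 9, $S$ avoids the roots, so $\mathbb E\prod_{f\in S}\psi_f$ does not depend on $i,j$. By (5), the alternating sum over $i,j$ gains a factor $O(p/(qr))=n^{-\Omega(1)}$. Cauchy–Schwarz now gives (C2).

**(C3).** Fix $M$ disjoint boxes whose sets have size $\lfloor(n-2)/(Mk)\rfloor$. By discarding skeleton edges at random, we may assume the following conditional edge probabilities within a box.

- A pair playing an edge of $S^*$ has probability $n^{-\eta}p/2$ if its ends agree in the first label coordinate, and $0$ otherwise.
- A pair playing any other edge of $H$ has probability $n^{-\eta}r/2$.

Let $T$ count the aligned copies in one box. Since $S^*$ avoids the roots, $\mathbb ET=n^{g(H)-\eta e(H)-o(1)}$.

Copies with no common free node are independent. Two copies that agree exactly on $A$ share $e_1(A)+e_2(A)$ edges. They meet their label constraints with probability $q^{-2\operatorname{rk}S^*+|A|-b(A)}$. Therefore

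$$\frac{\operatorname{Var}T}{(\mathbb ET)^2}\le\sum_{A\ne\emptyset}n^{-h(A)+\ell\eta+o(1)}.$$

By Lemma 9, this is $n^{-\Omega(1)}$ for small $\eta$. Chebyshev's inequality and a union bound over the boxes give (C3).

There are finitely many primes, so one $\delta>0$ serves for all of them. Lemma 6 completes the proof. ∎

## 5 Conclusion

In planted models with generic exponents satisfying (1), the trade-off proposed in [10] has an exact form. A motif that is too dense does not occur in the tie's community, and one that is too sparse can be lost in the background. The simplest realizable fraction between these limits gives the size needed, and no classifier can manage with less.

The theorem does not cover logarithmic community sizes, motifs that use labeled ties, or classifiers that combine the censuses of many edges. It also does not settle precision at one, where identifying a vanishing fraction of the strong ties may suffice.

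## Appendix: Comparing Exact Counts

We prove Lemma 6. The plan is to show that the law of the signed counts is smooth on scales slightly below $\lambda_H$, so that the displacement in (C2) is invisible.

We use Bonami's inequality [9, Chapter 9]: a polynomial $R$ of degree $d$ in independent fair signs satisfies $\|R\|_L\le(L-1)^{d/2}\|R\|_2$ for $L\ge2$.

Let $\mathcal P$ be the set of primes that have a scale, and let $Z=(Z_H)_{H\in\mathcal P}$. The *size* of a motif is $\operatorname{sz}(H)=v(H)+e(H)$. Fix a small $\eta_0\le\delta/(2\ell)$ and put

$$\eta_H=\eta_0(8\ell)^{-\operatorname{sz}(H)},\qquad \tau_H=n^{\ell\eta_H}/\lambda_H\le1.$$

Until the last step we consider one of the two graphs.

### A.1 The Lattice of Counts

Split a nonempty motif $F$ into prime parts $F_1,\dots,F_j$ according to the components of its free nodes. Group tuples of copies by their union. This shows that $\prod_iN_{F_i}$ is a positive multiple of $N_F$ plus a combination of counts with fewer free nodes and no more edges. By induction, $N_F$ is a polynomial in counts of primes that have no more free nodes or edges than $F$.

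Expanding the product that defines $Z_H$ now shows that $Z_H-N_H$ is a polynomial in counts of primes of smaller size. Its coefficients depend only on $H$, $n$ and $\bar r$.

Set the absent counts to zero, and let the other prime counts range over $\{0,\dots,n^k\}$. Let $\Lambda\subset\mathbb R^{\mathcal P}$ be the resulting set of values of $Z$, with coordinates ordered by size. Given the earlier coordinates of a point of $\Lambda$, the next one ranges over $n^k+1$ consecutive points of a translate of $\mathbb Z$.

Let $\mathcal A$ be the event that no absent prime occurs. It has probability $1-O(n^{-\delta})$. On $\mathcal A$, the vector $Z$ lies in $\Lambda$ and determines the census.

### A.2 Conditioning Down to Fair Signs

Sample the graph as follows. Given the latent variable, treat the pairs independently. Assign $f$ to each $H\in\mathcal P$ with probability $n^{-\eta_H}P_f(1-P_f)$, these events being disjoint. Let $\pi_f$ be their total probability.

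An assigned pair has $A_f=(1+\chi_f)/2$, where $\chi_f$ is an independent fair sign. An unassigned pair is an edge with probability $(P_f-\pi_f/2)/(1-\pi_f)$, which lies in $[0,1]$ for large $n$. The graph has the correct law, and the pairs assigned to $H$ form an $\eta_H$-skeleton. Let $\mathcal F$ record everything except the signs.

Let $\partial_fZ_F$ be the coefficient of $A_f$ in $Z_F$, and define

$$\mathcal I_{H,F}=\sum_{f\text{ assigned to }H}\mathbb E[(\partial_fZ_F)^2\mid\mathcal F].$$

Given the latent variable, $\partial_fZ_F$ is independent of the assignment of $f$. The orthogonal expansion of a multilinear polynomial of degree at most $\ell$ gives

$$\sum_fP_f(1-P_f)\,\mathbb E[(\partial_fZ_F)^2\mid\text{latent}]\le\ell\operatorname{Var}(Z_F\mid\text{latent}).$$

So (C1) implies $\mathbb E\,\mathcal I_{H,F}=O(n^{-\eta_H}\lambda_F^2)$.

Let $\mathcal G\in\mathcal F$ be the event that, for all $H,F\in\mathcal P$, we have $\mathcal I_{H,F}\le n^{-\eta_H/2}\lambda_F^2$ and the pairs assigned to $H$ have the boxes of (C3). Markov's inequality gives $\Pr(\mathcal G)=1-n^{-\Omega(1)}$.

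### A.3 High Frequencies

**Lemma 10.** *On $\mathcal G$, we have $|\mathbb E[e^{it\cdot Z}\mid\mathcal F]|\le n^{-\omega(1)}$, uniformly over all $t\in[-\pi,\pi]^{\mathcal P}$ with $|t_H|>\tau_H$ for some $H$.*

*Proof.* Condition on $\mathcal F$ throughout. Choose $H$ of largest size with $|t_H|>\tau_H$, and write $d=e(H)$.

For a box $b$ and an edge $j$ of $H$, let $C_{b,j}$ be the class of pairs assigned to $H$ that join the two node sets corresponding to $j$. Here a root corresponds to itself. Let $T_b$ count the aligned copies whose edges lie in these classes. Initially $t_H^2T_b\ge1$.

**Pruning.** Put $\kappa=9^{-\ell}$. While $T_b>1$ and $t_H^2T_b>\kappa$, choose a class of box $b$ with at least two pairs. Remove from the class the pair that lies in the fewest copies. Each step retains at least half of the copies. At the end, $t_H^2T_b>\kappa/2$, and either $t_H^2T_b\le\kappa$ or $T_b=1$. Pruning changes only the classes and leaves the graph alone.

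**Decoupling.** The sets $C_j=\bigcup_bC_{b,j}$ are disjoint. Take an independent copy $\chi'$ of the signs. For $\omega\in\{0,1\}^d$, let $\chi^\omega$ use $\chi'$ on each $C_j$ with $\omega_j=1$, and $\chi$ elsewhere. Define

$$\Delta Q=\sum_\omega(-1)^{|\omega|}Q(\chi^\omega).$$

Applying Cauchy–Schwarz once for each $j$ gives

$$|\mathbb Ee^{it\cdot Z}|^{2^d}\le\mathbb Ee^{i\Delta(t\cdot Z)}. \tag{9}$$

The operator $\Delta$ kills the term of a copy $J$ of $F$ unless $J$ meets every $C_j$. If $J$ does, then $e(F)\ge e(H)$ and $v(F)\ge v(H)$. If both are equalities, $J$ has exactly one node for each free node of $H$ and one edge in each $C_j$. Then $F=H$, and $J$ is aligned with a single box because $H$ is prime. Consequently

$$\Delta(t\cdot Z)=t_H\sum_bQ_b+R,$$

$$Q_b=\sum_J\prod_{f\in J}\frac{\chi_f-\chi'_f}2,\qquad R=\sum_{\operatorname{sz}(F)>\operatorname{sz}(H)}t_F\,\Delta Z_F,$$

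where $Q_b$ sums over the $T_b$ remaining copies in box $b$.

**The boxes.** The $Q_b$ are independent and symmetric, with $\mathbb EQ_b^2=2^{-d}T_b$.

Suppose $t_H^2T_b\le\kappa$, and put $z=t_H^2\mathbb EQ_b^2\in(2^{-\ell-1}\kappa,\kappa]$. Bonami's inequality gives

$$0\le1-z/2\le\mathbb E\cos(t_HQ_b)\le1-z/2+9^dz^2/24\le1-z/3.$$

If instead $T_b=1$, then $\mathbb E\cos(t_HQ_b)=1-2^{-d}(1-\cos t_H)$, with $\kappa/2<t_H^2\le\pi^2$. In both cases $|\mathbb Ee^{it_HQ_b}|\le1-\kappa'$ for a constant $\kappa'>0$.

**The remainder.** Each $\Delta Z_F$ is a signed sum of $2^{d-1}$ differences, each obtained by resampling the signs in $C_1$. By Parseval's identity, each difference has second moment at most $\mathcal I_{H,F}$. So $\|\Delta Z_F\|_2=O(n^{-\eta_H/4}\lambda_F)$.

For $F$ of larger size than $H$, the choice of $H$ gives $|t_F|\lambda_F\le n^{\ell\eta_F}\le n^{\eta_H/8}$. Since $R$ has degree at most $\ell$, Bonami's inequality gives $\mathbb E|R|^L=O(n^{-L\eta_H/8})$ for every fixed $L\ge2$.

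Replace $e^{iR}$ by its Taylor polynomial of degree $L-1$, at a cost of at most $\mathbb E|R|^L$. This polynomial expands into $n^{O(L)}$ monomials in the signs, with coefficients at most $n^{O(L)}$. Each monomial touches at most $\ell L$ boxes, and the other boxes factor out of the expectation. The right side of (9) is therefore at most

$$n^{O(L)}(1-\kappa')^{M-\ell L}+O(n^{-L\eta_H/8}).$$

Since $M\ge\log^2n$ and $L$ is arbitrary, the lemma follows. ∎

### A.4 Inversion

For $0<\tau\le\pi$, let

$$K_\tau(w)=\frac1{2\pi}\int_{-\tau}^{\tau}e^{itw}\,dt=\frac{\sin\tau w}{\pi w}.$$

Then $|K_\tau(w)|=O(1/(1+|w|))$ and $|K_\tau'(w)|=O(\tau/(1+|w|))$. For $w\in\mathbb R^{\mathcal P}$, define two vectors indexed by $z\in\Lambda$:

$$\Psi(w)_z=\prod_HK_\pi(w_H-z_H),\qquad \widetilde\Psi(w)_z=\prod_HK_{\tau_H}(w_H-z_H).$$

Sum over the coordinates of $z$ from last to first. Each coordinate gives a harmonic sum of order $\log n$. So for some $\Gamma=(\log n)^{O(1)}$ and all $w,w'$,

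$$\|\Psi(w)\|_1,\ \|\widetilde\Psi(w)\|_1\le\Gamma,\qquad \|\widetilde\Psi(w)-\widetilde\Psi(w')\|_1\le\Gamma\sum_H\tau_H|w_H-w'_H|. \tag{10}$$

At the first coordinate where two points of $\Lambda$ differ, they differ by an integer. Hence $\Psi(w)_z=\mathbf 1\{w=z\}$ for $w\in\Lambda$.

Let $\mu(z)=\Pr(Z=z,\mathcal A)$. Writing $\approx$ for $\ell^1$ distance $n^{-\Omega(1)}$, we have

$$\mu=\mathbb E[\mathbf 1_{\mathcal A}\Psi(Z)]\approx\mathbb E[\mathbf 1_{\mathcal G}\Psi(Z)]\approx\mathbb E[\mathbf 1_{\mathcal G}\widetilde\Psi(Z)]\approx\mathbb E\widetilde\Psi(Z).$$

The first and third approximations follow from (10) and the probabilities of $\mathcal A$ and $\mathcal G$. For the second, $\Psi(Z)_z-\widetilde\Psi(Z)_z$ is a constant multiple of the integral of $e^{it\cdot(Z-z)}$ over the frequencies in Lemma 10, and $|\Lambda|=n^{O(1)}$.

This holds for both graphs, with laws $\mu^0$ and $\mu^1$. Using their coupling, (10) and (C2) give

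$$\|\mu^0-\mu^1\|_1\le n^{-\Omega(1)}+O\Big(\Gamma\sum_H\tau_H\lambda_Hn^{-\delta}\Big)=n^{-\Omega(1)},$$

because $\tau_H\lambda_H\le n^{\delta/2}$. On $\mathcal A$, the census is the same function of $Z$ in both graphs. This proves Lemma 6. ∎
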